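\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Ts}{\mathcal{T}^{\mathrm{star}}}
\newcommand{\Tp}{\mathcal{T}^{\mathrm{pair}}}
\newcommand{\Is}{I^{\mathrm{star}}}
\newcommand{\Ip}{I^{\mathrm{pair}}}
\newcommand{\eb}{\bar{\epsilon}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}
\begin{frontmatter}
\title{Exact Convergence Rates for Direct Inference on Admissible Sets under Bounded Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Sabug and Kerrigan proved that the admissible set of their regression method \textsc{Diona} shrinks to the true value, gradient and Hessian under dense noiseless sampling. We show that convergence survives random bounded noise if and only if the noise bound is tight. For random sampling we find the worst-case width of the set with its exact constant, for every dimension, H\"older smoothness and derivative. Imposing the Taylor relations also between neighbouring samples gives a set with the smallest constant among all methods that guarantee containment. For noise such as uniform or truncated Gaussian, its midpoint attains the exact minimax constant in the supremum norm among all estimators. The original set is strictly wider; for the value, the ratio is at least $8+4\sqrt2\approx13.7$ in the limit of high dimension. Lastly, sampling where the interval is widest removes the logarithmic factor from the rate, and no sequential rule has a better order.
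\end{abstract}
\end{frontmatter}

\section{Introduction}

Set membership regression reports the values of an unknown function that are compatible with the samples, a regularity bound and a noise bound \cite{MN,LACKI}. Sabug and Kerrigan \cite{SK} carried this idea to functions with a Lipschitz Hessian. Their method, \textsc{Diona}, bounds the value, gradient and Hessian at a query point by linear programming. Their main theorem says that these bounds collapse to the truth at an interior point when noiseless samples become dense. With noise, their bound on the diameter stays away from zero.

There are several earlier results on bounded random noise. Tight noise bounds are known to make parametric membership sets converge \cite{BCT}. Suppose the noise falls within $t$ of each bound with probability of order $t^\eta$. For H\"older smoothness $\beta\le1$ in dimension $D$, Huang, Roberts and Calliess \cite{HRC} proved consistency of Lipschitz interpolation and the uniform rate $O((\log n/n)^{\beta/(D+\eta\beta)})$, leaving its optimality open. For one-sided noise and general $\beta$, see \cite{JMR} for $D=1$ and \cite{STM} for the same uniform rate in any dimension. For a location parameter, Wang and Gao \cite{WG} recently obtained the optimal rate under every symmetric log-concave law. These works concern orders of magnitude. Exact minimax constants are known for Gaussian noise \cite{Kor,Don} and for monotone boundaries \cite{KST}. We know of none for H\"older regression when the noise density jumps at its bounds.

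Constants matter here because the width of the set is what the user acts on, and because sets with the same rate can differ greatly in width. Our contributions are as follows:
\begin{itemize}
\item We extend the convergence theorem of \cite{SK} to noisy samples and boundary points, under a necessary and sufficient condition, and determine the exact asymptotic width of the set (Theorems~\ref{th:conv} and~\ref{th:width}).
\item We add constraints, but no variables, to obtain a set whose worst-case width is optimal including the constant. When the noise density jumps at its bounds, no estimator has a smaller asymptotic worst-case error than its midpoint (Theorems~\ref{th:width} and~\ref{th:minimax}).
\item We prove that sampling at the widest interval improves the rate to $n^{-\beta/(D+\eta\beta)}$, with corresponding rates for derivatives and matching lower bounds (Theorem~\ref{th:greedy}).
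\end{itemize}

Several ideas are borrowed. Expressing a minimax constant through an optimal recovery problem is due to Donoho \cite{Don}. The balance between the size and the number of empty regions is familiar from \cite{KST,Jan}. The pairwise constraints are Whitney's compatibility conditions \cite{Whi}. The gap between Taylor and H\"older classes is studied for linear estimators in \cite{AK}. We also use Chernoff's change of measure \cite{Che}, and a packing argument like that for greedy kernel interpolation \cite{DSW}.

\subsection*{Notation}

The query point is $x'$ and the samples are $(x_i,z_i)$. We fix $\beta>0$ and put $q=\lceil\beta\rceil-1$. Let $\cP$ be the polynomials of degree at most $q$, and $T_yu\in\cP$ the Taylor polynomial of $u$ at $y$. For $\beta=3$, $T_{x'}u$ is the state triple of \cite{SK}. We write $B(y,r)$ for a closed Euclidean ball, and
\[
\|P\|_{y,r}=\max_{|\gamma|\le q}r^{|\gamma|}|\partial^\gamma P(y)|.
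\]
The multi-index $\alpha$, $|\alpha|\le q$, selects the derivative of interest, and $\sigma$ denotes a sign. The positive constants $c,C$ may change between lines and do not depend on $n$, $u$ or $x'$.

\section{Theoretical Framework}

\subsection{Preliminaries}

Let $\cR\subset\mathbb R^D$ be compact and convex with non-empty interior. Let $\|\cdot\|_*$ be a norm on symmetric $q$-linear forms that dominates the operator norm; for $q=0$ it is the absolute value.

\begin{assumption}[Smoothness]\label{as:smooth}
For a known $L>0$, $u$ belongs to the class $\cF(L)$ of $C^q$ functions on $\cR$ with $\|\nabla^qu(x)-\nabla^qu(y)\|_*\le L\|x-y\|^{\beta-q}$.
\end{assumption}

\noindent The setting of \cite{SK} is $\beta=3$, $L=L_H$.\footnote{We read the matrix $\infty$-norm of \cite{SK} as the induced one, for which the remainder constant $L_H/6$ used there is valid.} Taylor's formula gives
\begin{equation}\label{eq:taylor}
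|\partial^\gamma(u-T_yu)(x)|\le c_{|\gamma|}L\|x-y\|^{\beta-|\gamma|},\qquad c_j=\prod_{l=j}^{q-1}\frac1{\beta-l}\le1.
\end{equation}
We put $b_y(x)=c_0L\|x-y\|^\beta$.

\begin{assumption}[Bounded noise]\label{as:noise}
$z_i=u(x_i)+\epsilon_i$, where the $\epsilon_i$ are i.i.d.\ and $|\epsilon_i|\le\eb$ for a known $\eb\ge0$. Each $\epsilon_i$ is independent of $(x_1,\dots,x_i,\epsilon_1,\dots,\epsilon_{i-1})$.
\end{assumption}

\noindent We call $\xi_i^\pm=\eb\pm\epsilon_i\ge0$ the \emph{slacks} of sample $i$. For rates we need two more assumptions.

\begin{assumption}[Noise near the bounds]\label{as:edge}
There are $g>0$ and $\eta\ge1$ such that $\PP(\xi_i^\sigma<t)\sim gt^\eta$ as $t\downarrow0$, for both signs $\sigma$.
\end{assumption}

\begin{assumption}[Random sampling]\label{as:design}
The $x_i$ are i.i.d.\ with a continuous density $p$ on $\cR$, independently of the noise, and $p_*=\min_\Omega p>0$.
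\end{assumption}

\noindent Here and below, the query region $\Omega$ is a compact convex subset of the interior of $\cR$, with non-empty interior. A function $\tilde u\in\cF(L)$ is \emph{consistent} if $|\tilde u(x_i)-z_i|\le\eb$ for all $i$. A method is \emph{guaranteed} if the set it reports at $x'$ contains $T_{x'}\tilde u$ for every consistent $\tilde u$.

\begin{problem}[Optimal admissible set]
Design a guaranteed method whose worst-case width over $\Omega$ is asymptotically the smallest possible, and compare its accuracy with that of arbitrary estimators.
\end{problem}

\subsection{Star and pairwise admissible sets}

Unless stated otherwise, all samples are used as neighbours. The \emph{star set} links each of them to the query point only:
\begin{equation}\label{eq:star}
\Ts(x')=\{P\in\cP:\ |P(x_i)-z_i|\le\eb+b_{x'}(x_i)\text{ for all }i\}.
\end{equation}
Now put $x_0=x'$, and attach a latent polynomial $P_i\in\cP$ to each node $x_i$, $i\ge0$, as in \cite{SK}. For all ordered pairs $i,j\ge0$ we impose
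\begin{subequations}\label{eq:pair}
\begin{align}
|\partial^\gamma(P_i-P_j)(x_j)|&\le c_{|\gamma|}L\|x_i-x_j\|^{\beta-|\gamma|},&&|\gamma|<q,\label{eq:pa}\\
\|\nabla^qP_i-\nabla^qP_j\|_*&\le L\|x_i-x_j\|^{\beta-q},\label{eq:pb}\\
|P_i(x_i)-z_i|&\le\eb,&&i\ge1.\label{eq:pc}
\end{align}
\end{subequations}
The \emph{pairwise set} $\Tp(x')$ consists of all feasible $P_0$. For any reported set, $w_\alpha(x')$ denotes half the length of the smallest interval containing its values of $\partial^\alpha P(x')$. The midpoint of this interval is the point estimate. For a guaranteed method, its error is at most $w_\alpha(x')$.

\subsection{Extremal constants}

Let $\cF_\infty$ be the class of functions on all of $\mathbb R^D$ that satisfy Assumption~\ref{as:smooth} with $L=1$. With integrals over $\mathbb R^D$, define
\begin{align*}
\Ip&=\inf\Big\{\int|v|^\eta:\ v\in\cF_\infty,\ \partial^\alpha v(0)=1\Big\},\\
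\Is&=\inf\Big\{\int\big(|P(x)|-c_0\|x\|^\beta\big)_+^\eta\,dx:\ P\in\cP,\ \partial^\alpha P(0)=1\Big\}.
\end{align*}
For $A>0$ put
\begin{equation}\label{eq:rate}
r_n(A)=\left(\frac{D\log n}{(D+\eta\beta)\,A\,p_*L^\eta\,n}\right)^{\frac1{D+\eta\beta}},\qquad \psi_n(A)=L\,r_n(A)^{\beta-|\alpha|}.
\end{equation}
Thus $\psi_n(A)$ is a constant multiple of $(\log n/n)^\nu$, where $\nu=\frac{\beta-|\alpha|}{D+\eta\beta}$.

\section{Theoretical properties}

Assumptions~\ref{as:smooth}--\ref{as:noise} hold throughout. The Appendix contains all proofs.

\begin{lemma}[Containment]\label{le:contain}
Both methods are guaranteed, and $\Tp\subset\Ts$. For $\beta=3$, $\Ts$ equals the admissible set of \cite{SK} built on the same neighbours.
\end{lemma}

\begin{lemma}[Diameter from small slacks]\label{le:diam}
For each $\bar r>0$ there is $\kappa\in(0,1)$, depending only on $\cR$, $q$ and $\bar r$, with the following property. Let $x'\in\cR$ and $0<r\le\bar r$. Suppose that every ball of radius $\kappa r$ inside $\cR\cap B(x',r)$ contains a sample with $\xi^+\le d$ and a sample with $\xi^-\le d$. Then
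\[
\|P-T_{x'}u\|_{x',r}\le(d+2Lr^\beta)/\kappa\qquad\text{for all }P\in\Ts(x').
\]
\end{lemma}

Compared with \cite[Lemma~2]{SK}, the floor $2\eb$ is replaced by a slack $d$ that can tend to zero.

\begin{theorem}[Convergence to the true state and derivatives]\label{th:conv}
Let $(x_i)$ be a deterministic sequence that is dense in $\cR$. If both $\eb$ and $-\eb$ lie in the support of the noise, then almost surely
\[
\sup_{x'\in\cR}\ \sup_{P\in\Ts(x')}\|P-T_{x'}u\|_{x',1}\xrightarrow[n\to\infty]{}0 .
\]
Otherwise, almost surely, no guaranteed method converges at any point.
\end{theorem}

The noiseless case of \cite{SK} is $\eb=0$, where the condition holds trivially. We now turn to the main results, on the speed of convergence.

\begin{lemma}[Extremal constants]\label{le:const}
We have $0<\Is\le\Ip<\infty$. The infimum $\Ip$ is attained, and is unchanged if $v$ is required to have compact support.
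\end{lemma}

\begin{theorem}[Exact width]\label{th:width}
Let Assumptions~\ref{as:edge}--\ref{as:design} hold and $0<\zeta<1$. Put $I=\Is$ for the star set and $I=\Ip$ for the pairwise set.
\begin{enumerate}
\item[(i)] Uniformly in $u\in\cF(L)$, $\ \PP\big(\sup_\Omega w_\alpha\le(1+\zeta)\psi_n(2gI)\big)\to1$.
\item[(ii)] For $u=0$, $\ \PP\big(\sup_\Omega w_\alpha\ge(1-\zeta)\psi_n(2gI)\big)\to1$. With $I=\Ip$, this holds for every guaranteed method.
\end{enumerate}
\end{theorem}

The constraints \eqref{eq:pair} are only necessary conditions for the existence of a consistent function. Theorem~\ref{th:width} shows that they lose nothing at leading order in the worst case.

We next drop the requirement of containment. Suppose that the noise has a symmetric density $f$ with
\begin{equation}\label{eq:hell}
H(t)\doteq\frac12\int\big(\sqrt{f(z)}-\sqrt{f(z-t)}\big)^2dz\le(h+o(1))|t|^\eta,\qquad t\to0.
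\end{equation}
We speak of \emph{jump noise} if $f$ is symmetric, and positive and Lipschitz on $[-\eb,\eb]$. In this case the overlap of the two supports contributes $O(t^2)$ to $H(t)$, so $\eta=1$ and $h=g=f(\eb)$. Uniform and truncated Gaussian noise are examples. Condition \eqref{eq:hell} also holds, for some $h$, when $f(z)\propto(\eb^2-z^2)^{\eta-1}$ with $1<\eta<2$ \cite[Ch.~VI]{IH}.

\begin{theorem}[Exact minimax optimality]\label{th:minimax}
Under Assumptions~\ref{as:edge}--\ref{as:design} and \eqref{eq:hell}, for every $0<\zeta<1$,
\[
\inf_{\hat u}\sup_{u\in\cF(L)}\PP\Big(\sup_\Omega|\hat u-\partial^\alpha u|\ge(1-\zeta)\,\psi_n(2^\eta h\Ip)\Big)\to1,
\]
where $\hat u$ ranges over all estimators, including those that know $f$. Hence, for jump noise, the minimax error is asymptotically $\psi_n(2g\Ip)$, and the midpoint of the pairwise set attains it. For arbitrary deterministic locations, the displayed limit holds with the threshold $c(\log n/n)^\nu$.
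\end{theorem}

For $\beta\le1$, the function $(1-\|x\|^\beta)_+$ shows that $\Is=\Ip$. Under jump noise, classical Lipschitz interpolation is therefore exactly minimax, with $\Ip=\frac{\beta}{D+\beta}\mathrm{vol}\,B(0,1)$. Under \eqref{eq:hell}, the theorem also gives a lower bound matching the rate of \cite{HRC}.

The logarithm comes from rare regions in which no sample has a small slack. The admissible set reveals these regions, so a sequential rule can return to them.

\begin{theorem}[Sampling at the widest interval]\label{th:greedy}
Let Assumption~\ref{as:edge} hold, and let $u\in\cF(L/2)$ while the sets are built with $L$.
\begin{enumerate}
\item[(i)] Start from a fixed finite set of locations on which no non-zero $P\in\cP$ vanishes identically. Then choose each new location $x\in\cR$ so that $w_0(x)\ge\frac12\sup_\cR w_0$, where $w_0$ is the current half-width of the star set for the value. Almost surely, for both sets and every $\alpha$,
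\[
\limsup_{n\to\infty}\ n^\nu\sup_\cR w_\alpha\le C.
\]
\item[(ii)] For any sequential rule and all large $n$, every guaranteed method has $\sup_\Omega w_\alpha\ge cn^{-\nu}$ with probability at least $1/3$ when $u=0$. Under \eqref{eq:hell}, every estimator has $\sup_\Omega|\hat u-\partial^\alpha u|\ge cn^{-\nu}$ with probability at least $1/3$ for some $u\in\cF(L/2)$.
\end{enumerate}
\end{theorem}

The rule uses neither $g$ nor $\eta$. Under \eqref{eq:hell}, its rate is faster than that of every estimator on locations fixed in advance.

\section{Implementation notes}

\subsection{Parameter estimation}

For jump noise, the optimal constant can be reached without knowing $\eb$. Fix $y\in\Omega$, and let $\hat\epsilon\ge0$ be the least noise bound for which $\Ts(y)$ is non-empty. This is a linear program.

\begin{proposition}[Unknown noise bound]\label{pr:eps}
Consider jump noise and Assumption~\ref{as:design}. Build the sets with $\tilde\epsilon=\hat\epsilon+(\sqrt{\log n}/n)^{\beta/(D+\beta)}$ in place of $\eb$. Then containment holds with probability tending to one, uniformly in $u$, and Theorem~\ref{th:width}(i) remains true.
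\end{proposition}

\subsection{Neighbour selection}

The proof of Theorem~\ref{th:width} is local. It remains valid if only samples within distance $\rho_n$ of $x'$ are used, provided that $\rho_n/r_n(1)\to\infty$. If $\|\cdot\|_*$ is polyhedral, as in \cite{SK}, the pairwise bounds are still computed by linear programs. The variables are unchanged, while the number of constraints becomes quadratic in the number of neighbours.

\section{Comparative study}

By Theorem~\ref{th:width}, the ratio of the worst-case widths of the star and pairwise sets tends to $(\Is/\Ip)^{-\nu}$. We bound it in the setting of \cite{SK}.

\begin{proposition}[Gain over \textsc{Diona}]\label{pr:gain}
Let $\beta=3$. Then $\Ip>\Is$ for all $D$, $\alpha$ and $\eta\ge1$. For $\alpha=0$ and fixed $\eta$,
\[
\liminf_{D\to\infty}\,(\Ip/\Is)^\nu\ge8+4\sqrt2 .
\]
\end{proposition}

The star set lets the Taylor remainder change abruptly from one neighbour to the next. The pairwise set makes it smooth, so that a false candidate must differ from $u$ on a larger region, where it is more easily refuted.

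\section{Conclusions and outlook}

Admissible sets converge under tight bounded noise, and we have found their worst-case width with its exact constant. Pairwise constraints make this constant optimal. Under jump noise, guaranteed containment then costs nothing in asymptotic accuracy. Sampling at the widest interval improves the order as well.

The results are asymptotic and require a valid $L$. For $\eta>1$, optimality of the constant is proved only among guaranteed methods, and for sequential sampling only the order is determined. The exact sequential constant, and a closed form for $\Ip$ when $\beta=3$, are left for future work.

\section*{Appendix}

\subsection*{Proof of Lemma~\ref{le:contain}}
\begin{proof}
If $\tilde u$ is consistent, then $P_i=T_{x_i}\tilde u$ satisfies \eqref{eq:pair} by \eqref{eq:taylor}. The value constraint between nodes $0$ and $i$, together with \eqref{eq:pc}, gives \eqref{eq:star}.

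Let $\beta=3$. The backward value inequality and the noise inequality of \cite{SK} imply \eqref{eq:star}. Conversely, let $P\in\Ts(x')$. Choose the latent value $u^{(i)}$ within $\eb$ of $z_i$ and within $b_{x'}(x_i)$ of $P(x_i)$. Take $\nabla P(x_i)$ and $\nabla^2P$ as the latent derivatives. The gradient and Hessian residuals of \cite{SK} then vanish, and both value residuals have modulus $|u^{(i)}-P(x_i)|\le b_{x'}(x_i)$.
\end{proof}

\subsection*{Proof of Lemma~\ref{le:diam}}
\begin{proof}
Let $x\in\cR$, $r\le\bar r$ and $\Delta\in\cP$. Contracting a fixed ball of $\cR$ towards $x$ shows that $\cR\cap B(x,r)$ contains a ball of radius $cr$. On the concentric ball of half that radius, $\max|\Delta|\ge c\|\Delta\|_{x,r}$. This is equivalence of norms on $\cP$, uniform in the rescaled centre by compactness. Also $\|\nabla\Delta\|\le C\|\Delta\|_{x,r}/r$ on $B(x,r)$. Hence, for a suitable fixed $\kappa$, there are always $y$ and $\sigma$ with
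\begin{equation}\label{eq:norming}
\sigma\Delta\ge\kappa\|\Delta\|_{x,r}\quad\text{on }B(y,\kappa r)\subset\cR\cap B(x,r).
\end{equation}
Next, $P\in\Ts(x)$ if and only if
\begin{equation}\label{eq:slack}
\sigma(P-u)(x_i)\le\xi_i^\sigma+b_x(x_i)\quad\text{for all }i,\sigma.
\end{equation}
For $\Delta=P-T_xu$, this and \eqref{eq:taylor} give
\begin{equation}\label{eq:nec}
\sigma\Delta(x_i)\le\xi_i^\sigma+2b_x(x_i)\quad\text{for all }i,\sigma.
\end{equation}
Take $x=x'$ and apply \eqref{eq:nec} to a sample with $\xi_i^\sigma\le d$ in the ball of \eqref{eq:norming}.
\end{proof}

\subsection*{Proof of Theorem~\ref{th:conv}}
\begin{proof}
Fix $r=1/k$ with $k\in\mathbb N$. There is a finite family of balls of radius $\kappa r/2$ in $\cR$ such that every ball of radius $\kappa r$ in $\cR$ contains one of them. Each receives infinitely many samples, and $\PP(\xi^\sigma\le Lr^\beta)>0$. Almost surely, therefore, Lemma~\ref{le:diam} eventually applies with $d=Lr^\beta$ at all $x'$ at once. It gives $\|P-T_{x'}u\|_{x',1}\le3Lr^{\beta-q}/\kappa$. Let $k\to\infty$.

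If the condition fails, then $\xi^\sigma\ge t$ almost surely for some $\sigma$ and $t>0$. Both $u$ and $u+\sigma t$ are then consistent for all $n$.
\end{proof}

\subsection*{Proof of Lemma~\ref{le:const}}
\begin{proof}
The dilation
\begin{equation}\label{eq:dil}
v\mapsto s^\beta v(\cdot/s)
\end{equation}
preserves $\cF_\infty$ and $\cP$. It multiplies $\partial^\alpha v(0)$ by $s^{\beta-|\alpha|}$, and both defining integrals by $s^{D+\eta\beta}$. Applied to a suitable smooth bump, it gives $\Ip<\infty$. By \eqref{eq:taylor}, $|v(x)|\ge(|T_0v(x)|-c_0\|x\|^\beta)_+$, so $\Is\le\Ip$.

If $\Is=0$, divide the terms of a minimising sequence by their norms $\|P\|_{0,1}\ge1$, which does not increase the integrals. By Fatou's lemma, a limit point is a non-zero $P\in\cP$ with $|P(x)|\le c_0\|x\|^\beta$. This is impossible since $q<\beta$.

For $v\in\cF_\infty$, \eqref{eq:taylor} gives $\|T_yv\|_{L^\eta(B(y,1))}\le\|v\|_{L^\eta}+C$ for every $y$. All derivatives of $v$ up to order $q$ are thus bounded by $C(1+\|v\|_{L^\eta})$. The Arzel\`a--Ascoli theorem and Fatou's lemma give a minimiser $v$.

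Let $0\le\chi\le1$ be smooth, compactly supported and equal to $1$ near $0$. By Leibniz's rule and the bounds just obtained, $\nabla^q(v\chi(\cdot/K))$ has H\"older constant at most $1+CK^{-(\beta-q)}$ for $K\ge1$. Divide by this number, restore $\partial^\alpha v(0)=1$ by \eqref{eq:dil}, and let $K\to\infty$.
\end{proof}

\subsection*{Proof of Theorem~\ref{th:width}}
\begin{proof}
Put $r=r_n(2gI)$ and $\lambda_n=np_*gL^\eta r^{D+\eta\beta}$. By \eqref{eq:rate},
\begin{equation}\label{eq:balance}
2I\lambda_n\sim D\log(1/r).
\end{equation}

\emph{Step 1: the slacks.} Fix an integer $m\ge1$ and tile $\mathbb R^D$ by a grid of cubes $Q$ of side $r/m$. Put $Z_Q^\sigma=\min_{x_i\in Q}\xi_i^\sigma/(Lr^\beta)$, with $\min\emptyset=\infty$. Let $E_{n,m}$ be the event that
\begin{equation}\label{eq:event}
m^{-D}\sum_{Q\cap B(x',mr)\ne\emptyset}\big[(Z_Q^+)^\eta+(Z_Q^-)^\eta\big]\le2I+\frac2m\quad\text{for all }x'\in\Omega.
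\end{equation}
This event does not depend on $u$. We show that its probability tends to one.

Only $O(r^{-D})$ different families of cubes occur in \eqref{eq:event}, each of bounded size. Suppose the inequality fails for one family. Truncate the $Z_Q^\sigma$ at a large constant and round them down to a fine grid. This gives numbers $t_Q^\sigma\le Z_Q^\sigma$, from a finite set independent of $n$, with $m^{-D}\sum(t_Q^\sigma)^\eta\ge2I+1/m$. For fixed such numbers, every sample must avoid the sets $\{x\in Q,\ \xi^\sigma<Lr^\beta t_Q^\sigma\}$. These are disjoint for large $n$, since $\xi^++\xi^-=2\eb>0$. Moreover $p\ge p_*-o(1)$ on the cubes. By Assumption~\ref{as:edge} and \eqref{eq:balance}, the probability of avoiding them is at most
\[
\exp\big(-(1-o(1))\lambda_n(2I+1/m)\big)=o(r^D).
\]
A union bound gives $\PP(E_{n,m})\to1$. Choose $m_n\to\infty$ so slowly that $E_n=\bigcap_{m\le m_n}E_{n,m}$ also has probability tending to one.

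\emph{Step 2: passage to a limit.} We claim that, for large $n$, the bound in (i) holds on $E_n$ for all $u$. Otherwise, for infinitely many $n$ there are an outcome in $E_n$, a function $u$, a point $x'\in\Omega$ and admissible $P^1,P^2$ with
\[
\partial^\alpha(P^1-P^2)(x')\ge2(1+\zeta)Lr^{\beta-|\alpha|}.
\]
Subtract $T_{x'}u$ from $u$, from the data and from all latent polynomials. Move $x'$ to the origin, divide lengths by $r$, and divide values by $Lr^\beta$. The constraints keep their form, now with $L=1$.

By \eqref{eq:event}, every cube of side $1/m$ meeting $B(0,m)$ contains samples and has $Z_Q^\pm\le C_m$. So the nodes become dense in $\mathbb R^D$. Also Lemma~\ref{le:diam}, used with one fixed $m\ge\sqrt D/\kappa$, bounds $P^1$ and $P^2$ uniformly in $n$. Along a subsequence, $P^1$ and $P^2$ converge, and $u$ converges locally uniformly to a continuous $u_\infty$.

For the star set, let $P$ be the limit of $(P^1-P^2)/2$, so that $\partial^\alpha P(0)\ge1+\zeta$. Put $\varphi(x)=(|P(x)|-c_0\|x\|^\beta)_+$.

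For the pairwise set, extend $P^l$, $l=1,2$, to a feasible family $(P_i^l)$, and consider the fields $x_i\mapsto\partial^\gamma P_i^l(x_i)$, $|\gamma|\le q$. The constraints with node $0$ bound these fields on bounded sets, uniformly in $n$. The other constraints then make them uniformly H\"older on bounded sets. By the Arzel\`a--Ascoli argument, a further subsequence converges, locally uniformly on the nodes, to continuous fields $v_\gamma^l$ on $\mathbb R^D$. The limits satisfy \eqref{eq:pa}--\eqref{eq:pb} for all pairs of points. For $|\gamma|<q$ we have $\beta-|\gamma|>1$, so \eqref{eq:pa} shows that $v_\gamma^l$ is differentiable with partial derivatives $v_{\gamma+e_k}^l$. Hence $v_0^l\in\cF_\infty$. The function $v=(v_0^1-v_0^2)/2$ lies in $\cF_\infty$ and has $\partial^\alpha v(0)\ge1+\zeta$. Put $\varphi=|v|$.

\emph{Step 3: proof of (i).} Fix $K$ and $m\ge K$, and let $Q$ meet $B(0,K)$. In the pairwise case, \eqref{eq:pc} at a sample attaining $Z_Q^\sigma$ gives
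\[
\sigma(v_0^l-u_\infty)\le Z_Q^\sigma+\omega_K(1/m)+o(1)\quad\text{on }Q.
\]
Here $\omega_K$ is a modulus of continuity determined by the limit functions on $B(0,K+\sqrt D)$, and $o(1)$ refers to $n\to\infty$. In the star case, \eqref{eq:slack} gives the same bound for $\sigma(\lim P^l-u_\infty)-c_0\|x\|^\beta$. Adding the bounds for $(l,\sigma)=(1,\pm)$ and $(2,\mp)$, we obtain in both cases
\[
\varphi\le\tfrac12(Z_Q^++Z_Q^-)+\omega_K(1/m)+o(1)\quad\text{on }Q.
\]
By Minkowski's inequality, convexity of $t^\eta$ and \eqref{eq:event},
\[
\|\varphi\|_{L^\eta(B(0,K))}\le(I+1/m)^{1/\eta}+C_K\big(\omega_K(1/m)+o(1)\big).
\]
Let $n$, then $m$, then $K$ tend to infinity. We get $\int\varphi^\eta\le I$. The dilation \eqref{eq:dil} that reduces the derivative at $0$ to $1$ has $s<1$, and so makes the integral smaller than $I$. This contradicts the definition of $I$.

\emph{Step 4: proof of (ii).} First let $I=\Ip$, and define $s$ by $s^{\beta-|\alpha|}=1-\zeta$. By Lemma~\ref{le:const} and continuity of $p$, there are a compactly supported $v\in\cF_\infty$ with $\partial^\alpha v(0)=1$, a ball $B\subset\Omega$ and $\tau>0$ such that
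\begin{equation}\label{eq:room}
s^{D+\eta\beta}\max_Bp\int|v|^\eta\le(1-3\tau)p_*I.
\end{equation}
With $\rho=sr$, choose $M\asymp\rho^{-D}$ centres $y_j$, at mutual distances at least $K\rho$, so that the bumps
\begin{equation}\label{eq:bump}
v_j(x)=L\rho^\beta v((x-y_j)/\rho)
\end{equation}
have disjoint supports in $B$. Here $K$ is a large constant.

Let $G_j$ be the event that $\min_\sigma\xi_i^\sigma\ge|v_j(x_i)|$ for all $i$. On $G_j$, both $v_j$ and $-v_j$ are consistent. Every guaranteed method then has $w_\alpha(y_j)\ge L\rho^{\beta-|\alpha|}=(1-\zeta)\psi_n(2gI)$.

A single sample violates $G_j$ with probability $a_j\sim2g\int|v_j|^\eta p$. By \eqref{eq:balance} and \eqref{eq:room}, $na_j\le(1-2\tau)D\log(1/r)$ for large $n$. Hence
\[
\sum_j\PP(G_j)=\sum_j(1-a_j)^n\ge Mr^{D(1-\tau)}\to\infty.
\]
For $j\ne k$, $\PP(G_j\cap G_k)=(1-a_j-a_k)^n\le\PP(G_j)\PP(G_k)$. By Chebyshev's inequality, some $G_j$ occurs with probability tending to one.

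For the star set, take a near-minimiser $P$ for $\Is$, and replace $|v|$ by $(|P(x)|-c_0\|x\|^\beta)_+$. This has compact support since $q<\beta$. On $G_j$, both polynomials $\pm L\rho^\beta P((\cdot-y_j)/\rho)$ lie in $\Ts(y_j)$ by \eqref{eq:slack}. The rest of the argument is the same.
\end{proof}

\subsection*{Proof of Theorem~\ref{th:minimax}}
\begin{proof}
Take the bumps \eqref{eq:room}--\eqref{eq:bump}, now with $r=r_n(2^\eta h\Ip)$. For large $K$, every signed sum $u=\sum_j\sigma_jv_j$ lies in $\cF(L)$. Indeed, the H\"older inequality needs checking only for points in different supports. These are at least $(K-C)\rho$ apart, while $\|\nabla^qu\|_*\le CL\rho^{\beta-q}$, with $C$ independent of $K$.

Let the signs be independent and uniform, and condition on the locations. An estimator with error below $L\rho^{\beta-|\alpha|}$ on $\Omega$ recovers all signs. Let $\mu_j^\pm$ be the laws of the observations in the $j$th support when $\sigma_j=\pm1$. The $M$ testing problems are independent, so all signs are recovered with probability at most
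\[
\prod_j(1-\pi_j),\qquad\pi_j=\frac12\int\min(d\mu_j^+,d\mu_j^-).
\]
It suffices to show that $\sum_j\pi_j\to\infty$ in probability.

Fix $j$, and put $H_i=H(2v_j(x_i))$ and $S_j=\sum_iH_i$. The $H_i$ tend to zero uniformly. Let $\mu$ be the product probability measure proportional to $\sqrt{d\mu_j^+d\mu_j^-}$, and let $\Lambda=\log(d\mu_j^+/d\mu_j^-)$. Then
\[
2\pi_j=\prod_i(1-H_i)\cdot\mathbb E_\mu e^{-|\Lambda|/2}.
\]
Under $\mu$, $\Lambda$ is a sum of independent terms, each symmetric because $f$ is even. The inequality $\sqrt{ab}\log^2(a/b)\le4(\sqrt a-\sqrt b)^2$ gives $\mathbb E_\mu\Lambda^2\le\sum_i8H_i/(1-H_i)\le16S_j$. By Jensen's inequality,
\begin{equation}\label{eq:bayes}
2\pi_j\ge\exp\big(-(1+o(1))S_j-2\sqrt{S_j}\big).
\end{equation}

By \eqref{eq:rate}, \eqref{eq:hell} and \eqref{eq:room}, $\mathbb ES_j\le(1-2\tau)D\log(1/r)$ for large $n$. Also $\operatorname{Var}S_j\le\mathbb ES_j$. By the inequalities of Chebyshev and Markov, with probability tending to one at least half of the indices satisfy $S_j\le(1-\tau)D\log(1/r)$. Then \eqref{eq:bayes} gives $\sum_j\pi_j\ge r^{-\tau D+o(1)}\to\infty$. For jump noise $2^\eta h=2g$, so Theorem~\ref{th:width}(i) is the matching upper bound.

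For deterministic locations, take $\rho=(a\log n/n)^{1/(D+\eta\beta)}$. At least half of the supports contain at most $2n/M$ samples. For these, $S_j\le Ca\log n\le\frac12D\log(1/\rho)$ if $a$ is small, and \eqref{eq:bayes} applies as before.
\end{proof}

\subsection*{Proof of Theorem~\ref{th:greedy}}
\begin{proof}
(i) It suffices to treat the star set. The numbers $W_n=\sup_\cR w_0$ are non-increasing. By \eqref{eq:nec} at the initial locations, they are at most a deterministic $2^{-k_0}$. For $k\ge k_0$ put $W=2^{-k}$, and define $r$ by $Lr^\beta=W/32$. These radii are bounded, so \eqref{eq:norming} holds with a single $\kappa$.

We first show that the width for the value controls the derivatives:
\begin{equation}\label{eq:control}
W_n\le W\text{ and }T_xu+\Delta\in\Ts(x)\quad\Longrightarrow\quad\|\Delta\|_{x,r}\le CW.
\end{equation}
We may assume $\kappa\|\Delta\|_{x,r}\ge4Lr^\beta$. Take $y$ and $\sigma$ from \eqref{eq:norming}, and let $\lambda=\frac14(1+1/\kappa)^{-\beta}$. We claim that
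\begin{equation}\label{eq:transfer}
\pm\lambda\Delta(x_i)\le\xi_i^\pm+\tfrac12b_y(x_i)\quad\text{for all }i.
\end{equation}
Outside $B(y,\kappa r)$ we have $\|x_i-x\|\le(1+1/\kappa)\|x_i-y\|$, so this follows from \eqref{eq:nec}. Inside, $\sigma\Delta(x_i)\ge4b_x(x_i)$, so \eqref{eq:nec} gives $0\le\frac12\sigma\Delta(x_i)\le\xi_i^\sigma$. This proves \eqref{eq:transfer}. Since $u\in\cF(L/2)$, we have $|u-T_yu|\le b_y/2$. Hence $T_yu+\lambda\Delta\in\Ts(y)$ by \eqref{eq:slack}. As $T_yu\in\Ts(y)$ too, $\lambda\kappa\|\Delta\|_{x,r}\le2w_0(y)\le2W$, which proves \eqref{eq:control}.

Say that a step is at level $k$ if $W/2<W_n\le W$. The chosen point $x$ then has $w_0(x)>W/4$. So there are $\sigma$ and $T_xu+\Delta\in\Ts(x)$, determined by the past, with $\sigma\Delta(x)\ge W/4$. Call the step a success if the new sample has $\xi^\sigma\le W/16$. Given the past, this has probability at least $cW^\eta$.

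Let $x_i\in B(x,r)$ be an earlier success with the same level and sign. By \eqref{eq:nec}, $\sigma\Delta(x_i)\le W/16+2Lr^\beta=W/8$. By \eqref{eq:control}, $\|\nabla\Delta\|\le CW/r$ on $B(x,r)$, so $\|x_i-x\|\ge cr$. Successes of one level and sign are thus $cr$-separated, and level $k$ has at most $S=\lceil Cr^{-D}\rceil$ successes.

Each level is therefore almost surely finite. By the binomial Chernoff bound, level $k$ has more than $\lceil2S/(cW^\eta)\rceil$ steps with probability at most $e^{-S/4}$. This is summable in $k$. By the Borel--Cantelli lemma, for all large $k$ the levels up to $k$ together take at most $C2^{k(D+\eta\beta)/\beta}$ steps. Thus $W_n\le Cn^{-\beta/(D+\eta\beta)}$ eventually. By \eqref{eq:control}, $W_n\le W$ implies $w_\alpha\le CW^{(\beta-|\alpha|)/\beta}$ on $\cR$, and (i) follows.

(ii) Use the bumps \eqref{eq:bump} with $L/2$ in place of $L$, and with $\rho=(a/n)^{1/(D+\eta\beta)}$ for a small $a>0$. Under $u=0$, some support, say the $j$th, receives at most $n/M$ samples in expectation. The probability that $v_j$ is not consistent is then at most $C\rho^{\eta\beta}n/M\le Ca$. This proves the first claim.

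For the second, let $N=\lceil10n/M\rceil$. Consider an auxiliary model in which $v_j$ is added only to the first $N$ samples that fall in its support. Each such observation has conditional Hellinger affinity at least $1-C\rho^{\eta\beta}$ with its law under $u=0$. All other conditional laws coincide. By backward induction on the steps, the affinity of the full data laws is at least $(1-C\rho^{\eta\beta})^N\ge1-Ca$. Their total variation distance is therefore at most $1/10$ for small $a$.

The auxiliary law agrees with the law under $u=v_j$ on the event that the support receives at most $N$ samples. Under $u=0$ this event has probability at least $9/10$. Hence $\PP_{v_j}(G)\ge\PP_0(G)-1/5$ for every event $G$. Take $G=\{|\hat u(y_j)|<\frac14L\rho^{\beta-|\alpha|}\}$. Then one of $0$ and $v_j$ causes an error of at least $\frac14L\rho^{\beta-|\alpha|}$ with probability at least $2/5$.
\end{proof}

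\subsection*{Proof of Proposition~\ref{pr:eps}}
\begin{proof}
We have $\hat\epsilon\le\eb$, so a polynomial $P$ that is feasible for $\hat\epsilon$ lies in $\Ts(y)$. Let $\rho=((\log n)^{1/4}/n)^{1/(D+\beta)}$. Since $n\rho^{D+\beta}\to\infty$, the hypothesis of Lemma~\ref{le:diam} holds at $y$, with radius $\rho$ and $d=L\rho^\beta$, with probability tending to one. Then $|P-u|\le C\rho^\beta$ on $B(y,\rho)$. At a sample in this ball with $\xi_i^-\le d$,
\[
\hat\epsilon\ge z_i-P(x_i)-b_y(x_i)\ge\eb-C\rho^\beta.
\]
Hence $\eb\le\tilde\epsilon\le\eb+o(r_n(1)^\beta)$ for large $n$. The first inequality gives containment. The second adds only $o(1)$ to each $Z_Q^\sigma$ in Steps 2--3 of the proof of Theorem~\ref{th:width}.
\end{proof}

\subsection*{Proof of Proposition~\ref{pr:gain}}
\begin{proof}
Suppose that $\Ip=\Is$. Let $v$ attain $\Ip$ and put $P=T_0v$. Equality must then hold everywhere in $|v(x)|\ge(|P(x)|-\|x\|^3/6)_+$. Choose a unit vector $e$ such that $\pi(t)=P(te)$ is not identically zero. The set of $t>0$ with $|\pi(t)|>t^3/6$ is non-empty and bounded. Let $t_0$ be its supremum, and $\sigma$ the sign of $\pi(t_0)$.

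The function $|v(te)|$ vanishes for $t\ge t_0$, so it is $O(|t-t_0|^3)$. It equals $\sigma\pi(t)-t^3/6$ just below $t_0$. This cubic must therefore be $(t_0-t)^3/6$, which gives $\pi(0)\pi'(0)<0$. The same argument with $-e$ gives $\pi(0)\pi'(0)>0$, a contradiction.

Now let $\alpha=0$ and $V=\mathrm{vol}\,B(0,1)$. Take $P(x)=1-a\|x\|^2$ with $a^3=3/16$. At $\|x\|=sa$,
\[
P-\frac{\|x\|^3}6=1-\frac3{16}\Big(s^2+\frac{s^3}6\Big),\qquad -P-\frac{\|x\|^3}6=\frac3{16}\Big(s^2-\frac{s^3}6\Big)-1.
\]
The first expression is at most $1$, and is positive only for $s<2$. The second has maximum $0$, at $s=4$. Hence $\Is\le V\rho_1^D$, where $\rho_1^3=(2a)^3=3/2$.

Next let $\phi$ be an even function on $\mathbb R$ with $\phi(0)=1$ and $1$-Lipschitz second derivative. If $\phi$ vanishes on $[\rho,\infty)$, integration by parts gives $1=-\frac12\int_0^\rho t^2\phi'''$ and $0=\phi'(0)=\int_0^\rho t\phi'''$. Therefore
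\[
1\le\frac12\int_0^\rho t\,\Big|t-\frac\rho{\sqrt2}\Big|\,dt=\frac{\rho^3}{12+6\sqrt2}.
\]
Fix $\rho>0$ with $\rho^3<12+6\sqrt2$. Then the infimum $c_\rho$ of $\int_\rho^\infty|\phi|^\eta$ over all such $\phi$ is positive. Otherwise the compactness argument of Lemma~\ref{le:const} would give one that vanishes on $[\rho,\infty)$.

For $v\in\cF_\infty$ with $v(0)=1$, apply this to $\phi(t)=(v(te)+v(-te))/2$ for every unit vector $e$. Convexity and polar coordinates give $\Ip\ge DV\rho^{D-1}c_\rho$, where $c_\rho$ does not depend on $D$. Since $\nu=3/(D+3\eta)$,
\[
\liminf_{D\to\infty}\,(\Ip/\Is)^\nu\ge\rho^3/\rho_1^3.
\]
Letting $\rho^3\uparrow12+6\sqrt2$ gives $8+4\sqrt2$.
\end{proof}

\end{document}
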